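\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\scal}[1]{\langle #1\rangle}
\def\A{\mathcal A}\def\B{\mathcal B}\def\G{\mathcal G}\def\Q{\mathcal Q}
\def\R{\mathcal R}\def\PP{\mathcal P}\def\U{\mathcal U}\def\V{\mathcal V}
\def\M{\mathbb M}\def\E{\mathbb E}\def\ep{\varepsilon}
\def\op{{\rm op}}\def\qc{\mu_{\rm qc}}

\title{The exact noise threshold for low rank recovery from Gaussian measurements via the quadratic envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic envelope is a non-convex relaxation of the rank constraint, designed to return the best rank $K$ least squares solution without shrinking it. We determine exactly when it does so, for large real $n\times n$ matrices of fixed rank $K$, $m\sim\alpha n$ Gaussian measurements, Gaussian noise of fixed positive size, and envelope weight $0<\gamma<1-4K/\alpha$. Below an explicit noise level, with high probability, the best rank $K$ solution is the only stationary point of any rank, and we compute its limiting error and bias. Above this level it is not stationary at all. The proof rests on a theorem that holds in the same regime for the envelope of every monotone spectral penalty that caps the rank at $K$: at every noise level, each stationary point behaves as a proximal denoiser applied to the ground truth plus Gaussian noise.
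\end{abstract}

\section{Introduction}

Suppose that a matrix $X_0$ of known rank $K$ is to be estimated from $m$ noisy linear measurements $b\approx\A X_0$. Under Gaussian noise the maximum likelihood estimator is the \emph{best rank $K$ solution}
\begin{equation}\label{best}
X_B\in\argmin_{X\in R_K}\|\A X-b\|,\qquad R_K=\{X:\rank X\le K\}.
\end{equation}
Carlsson, Gerosa and Olsson \cite{CGO}, building on \cite{C,LO,OCB}, proposed to compute it by minimizing
\begin{equation}\label{R}
\R(X)=\gamma\,\Q_2(F)(X)+\|\A X-b\|^2 .
\end{equation}
Here $F$ is the indicator functional $\iota_{R_K}$, or another low rank inducing penalty. Its \emph{quadratic envelope} $\Q_2(F)$ is defined by requiring $\Q_2(F)+\|\cdot\|^2$ to be the lower semi-continuous (l.s.c.) convex envelope of $F+\|\cdot\|^2$. In \cite{CGO} the weight is normalized to $\gamma=1$, which amounts to dividing $\A$ and $b$ by $\sqrt\gamma$.

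For $F=\iota_{R_K}$, they prove that $X_B$ is the only local minimizer of $\R$ if the noise is small, $\A$ has operator norm less than one, and $\|\A X\|^2>\frac12\|X\|^2$ on $R_{2K}\setminus\{0\}$. For $n\times n$ matrices these hypotheses force $m>n^2/2$, as one sees by summing over the matrix units. Without the bound on the operator norm, their results concern stationary points of low rank only. An algorithm, however, may stop at a stationary point of any rank. This leaves open whether the method finds $X_B$ when $m$ is proportional to $Kn$, how much noise it tolerates, and whether its output is unbiased. We answer these questions in the following model.

\subsection{The measurement model}\label{sec:model}

Let $\M$ be the space of real $n\times n$ matrices and $N=n^2$. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Euclidean (Frobenius), operator and nuclear norms. Let
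\[
b=\A X_0+\nu\xi,
\]
where the entries of the $m\times N$ matrix $\A$ and of $\xi\in\mathbb R^m$ are independent $\mathcal N(0,1/m)$ variables. The noise thus has norm close to $\nu$. The ground truth is deterministic, with singular value decomposition $X_0=\sum_{i\le K}\theta_iE_i$ into rank one matrices $E_i$ of unit norm. The numbers $K$, $\theta_1\ge\dots\ge\theta_K>0$, $\nu>0$ and $\gamma$ are fixed, while $n\to\infty$ and $m/n\to\alpha<\infty$. We assume throughout that
\begin{equation}\label{cond}
0<\gamma<1-4K/\alpha .
\end{equation}
Positive constants $c,C$ are independent of $n$ and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cn}$ for large $n$. Finally, $G\in\M$ has independent $\mathcal N(0,1/n)$ entries.

\subsection{Key contributions}

Set $\varrho=\sum_i\theta_K^2/\theta_i^2$. Let $g_*$ be the unique root in $(0,1)$ of
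\[
2g(\alpha-2K-2\varrho g^2)=\gamma\alpha(1+g^2),
\]
and define
\[
\nu_*=\theta_K\,g_*\sqrt{\alpha-2K-3\varrho g_*^2}.
\]
Lemma \ref{scalar} shows that $\nu_*$ is well defined and positive.

\begin{theorem}\label{main}
Let $F=\iota_{R_K}$, in the model of Section \ref{sec:model} with \eqref{cond}.
\begin{enumerate}
\item[(i)] If $\nu<\nu_*$, then w.o.p.\ $\R$ has exactly one stationary point, and this point is the unique solution $X_B$ of \eqref{best}. Moreover, in probability,
\begin{equation}\label{risk}
\|X_B-X_0\|^2\to\alpha\tau^2-\nu^2,\qquad \scal{X_B,E_i}\to\theta_i-\tau^4/\theta_i^3,
\end{equation}
where $\tau$ is the smallest positive root of $(\alpha-2K)\tau^2-3\tau^4\sum_i\theta_i^{-2}=\nu^2$.
\item[(ii)] If $\nu>\nu_*$, then w.o.p.\ every stationary point of $\R$ has rank greater than $K$. In particular, no solution of \eqref{best} is stationary.
\end{enumerate}
\end{theorem}

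In case (i), forward-backward splitting converges to $X_B$ from every starting point (Section \ref{sec:min}). The estimator does have a bias, but its relative size is only $(\tau/\theta_i)^4$. This offers an explanation of why none was visible in the experiments of \cite{CGO}.

The theorem applies as soon as $\alpha>4K$, whereas the noise free phase transition of the nuclear norm lies at about $6Kn$ measurements when $K\ll n$ \cite{DG,DGM}. For example, $K=1$, $\alpha=5$ and $\gamma=0.15$ give $\nu_*\approx0.22\,\theta_1$. When $\alpha\to\infty$ and $\gamma\to1$ we get $\nu_*\sim\theta_K\sqrt\alpha$. This is the level at which the $K$th singular value of $X_0+\nu\alpha^{-1/2}G$ merges with those of the noise.

Theorem \ref{main} comes from a result about general penalties. Call $F(X)=f(\sigma(X))$ \emph{admissible} if $f:\mathbb R^n\to[0,\infty]$ is l.s.c., invariant under permutations and sign changes, non-decreasing in each $|x_i|$, zero at the origin, and infinite on vectors with more than $K$ non-zero entries. Examples are $\iota_{R_K}$, $\iota_{R_K}+\mu\rank$, and $\iota_{R_K}$ plus a weighted nuclear norm. For $0<\eta<1$ the \emph{denoiser}
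\[
\PP_\eta(Y)=\argmin_X\ \eta\,\Q_2(F)(X)+\|X-Y\|^2
\]
solves a strongly convex problem. To a stationary point $X$ of $\R$ we attach
\begin{equation}\label{params}
\begin{gathered}
h=(X_0-X,\nu)\in\M\times\mathbb R,\qquad \tau=\|h\|\sqrt{n/m},\qquad t=\|b-\A X\|/\|h\|,\\
\eta=\gamma/t,\qquad Y=X+t^{-1}\A^*(b-\A X).
\end{gathered}
\end{equation}

\begin{theorem}\label{transfer}
Let $F$ be admissible, in the model of Section \ref{sec:model} with \eqref{cond}. Let $\ep>0$, and let $(\Phi_\eta)_{0<\eta<1}$ be a deterministic Borel family of $1$-Lipschitz functions on $\M$. Then w.o.p.\ $\R$ has a stationary point, and every stationary point satisfies
\begin{enumerate}
\item[(a)] $c\le\tau\le C$, $c\le\eta\le1-c$ and $X=\PP_\eta(Y)$;
\item[(b)] $|\Phi_\eta(Y)-\E_G\Phi_\eta(X_0+\tau G)|\le\ep$;
\item[(c)] $|\scal{Y-X_0,X-X_0}-(1-t)\alpha\tau^2|\le\ep$.
\end{enumerate}
The constants do not depend on $F$ or $\Phi$, and those in (a) do not depend on $\ep$.
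\end{theorem}

No assumption is made on the rank, the stability or the location of the stationary point, and $\nu$ may be large. The upper limit for $\gamma$ in Theorem \ref{transfer} cannot be raised, see the end of Section \ref{sec:eq}.

Restricted isometry arguments give benign landscapes and error bounds for factorized formulations \cite{GJZ,MZ}, but not exact errors or noise thresholds for Gaussian measurements. Exact descriptions in terms of a denoiser are well known for convex estimators \cite{BM,TAH}. The closest non-convex result is due to Agterberg and Vidal \cite{AV}. For positive semi-definite matrix sensing with a strong signal, they compare local minima of the factorized problem with hard thresholding, up to an error that vanishes only as $m/n\to\infty$. Here $m/n$ stays bounded.

For generalized linear models, Vilucchio et al.\ \cite{VD} characterize global minimizers of separable weakly convex objectives under a stability condition. Montanari and Saeed \cite{MS} characterize the local minima of smooth non-convex losses at sufficiently large oversampling. Like them we use the Kac--Rice formula, and the appearance of a proximal map and of a variational bound on the determinant has a counterpart in their work. The passage from such counts to a trivial landscape goes back to spin glass theory \cite{FL,HS}. Our objective is non-smooth, and it lives in dimension $n^2$ although only $O(n)$ measurements are available. The main new step is Proposition \ref{exclude}, which rules out all stationary points whose associated denoising problem is non-convex. It does so by moving a bounded number of singular values, so it is specific to matrices.

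Section \ref{sec:env} describes the subdifferential of the envelope. Section \ref{sec:stat} sets up the count of stationary points, and Section \ref{sec:den} proves Theorem \ref{transfer}. Theorem \ref{main} is proved in Section \ref{sec:fixed}, and Section \ref{sec:min} treats minimization.

\section{The quadratic envelope and its subdifferential}\label{sec:env}

Let $F$ be admissible and $\G=\frac12(\Q_2(F)+\|\cdot\|^2)$. Set
\[
\Gamma=\{(X,D):X+D\in\partial\G(X)\},\qquad \Psi(X,D)=\gamma D+\A^*(\A X-b).
\]
Since $\R$ is $2\gamma\G$ plus a smooth function, its stationary points are the zeros of $\Psi$ on $\Gamma$. We write $Z=X+D$, and $\Lambda_x$ for the diagonal matrix with diagonal $x$.

\begin{lemma}\label{structure}
If $(X,D)\in\Gamma$, then $X=U\Lambda_xV^*$ and $Z=U\Lambda_zV^*$ with $U,V$ orthogonal, $x=\sigma(X)$ and $z=\sigma(Z)$. Here $x_i=p_iz_i$ with $0\le p_i\le1$ and $\sum p_i\le K$, and $x_i=0$ whenever $z_i<z_K$. Consequently
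\begin{equation}\label{conseq}
\scal{X,D}\ge0,\qquad\|X\|_*^2\le K\scal{X,Z},\qquad\sum_{i>K}x_i\le K(K+1)\|D\|_\op .
\end{equation}
\end{lemma}

\begin{proof}
We have $X\in\partial\G^*(Z)$. By \cite{Lewis}, $X$ and $Z$ have a simultaneous ordered singular value decomposition, and $x$ is a subgradient at $z$ of the conjugate of $\frac12(f+\|\cdot\|^2)$. The latter function is l.s.c.\ and superlinear, so $x$ is a convex combination of minimizers $v$ of $f(v)+\|v-z\|^2$.

Such a $v$ has at most $K$ non-zero entries, and $0\le v_i\le z_i$ by monotonicity. If $v_i>0$ and $z_i<z_K$, then $v_j=0$ for some $j\le K$, and exchanging $v_i$ and $v_j$ would lower the value. This proves the assertions about $p$.

The first inequality in \eqref{conseq} is now clear, and the second is Cauchy--Schwarz. For the third, some $i\le K+1$ has $p_i\le K/(K+1)$. Hence $z_{K+1}\le(K+1)\|D\|_\op$, while $\sum_{i>K}x_i\le Kz_{K+1}$.
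\end{proof}

For $t>0$ put
\[
T_t=tX+\gamma D=U\Lambda_{y^t}V^*,\qquad y^t=\gamma z+(t-\gamma)x\ge0 .
\]
If $t>\gamma$ and $\eta=\gamma/t$, then $X=\PP_\eta(T_t/t)$. The map $\PP_\eta$ is the gradient of a convex function and is $(1-\eta)^{-1}$-Lipschitz. Each $T_t$ with $t>\gamma$ is therefore a bi-Lipschitz coordinate $\Gamma\to\M$. Let $d\omega$ denote Lebesgue measure in the coordinate $T_3$.

Call a point of $\Gamma$ \emph{smooth} if $T_t$ has distinct non-zero singular values and the derivative $L_t=\PP_{\gamma/t}'(T_t/t)$ exists. This does not depend on $t>\gamma$, and almost every point is smooth. At a smooth point $\partial T_\zeta/\partial T_t=I+(\zeta/t-1)L_t$. It follows that the symmetric operators $L_t$ share an eigenbasis, with eigenvalues
\begin{equation}\label{eig}
t/(t+\beta_k),\qquad\beta_k\in[-\gamma,\infty]\text{ independent of }t .
\end{equation}
The polynomial $J(\zeta)=\det(\partial T_\zeta/\partial T_3)$ satisfies, for $t>\gamma$,
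\begin{equation}\label{J}
dT_t=J(t)\,d\omega,\qquad J(\zeta)=J(t)\det\big(I+(\zeta/t-1)L_t\big).
\end{equation}
Write $\Psi'=\partial\Psi/\partial T_3$. Since $\Psi=T_t+(\A^*\A-t)X-\A^*b$, we have for every $t>\gamma$
\begin{equation}\label{S}
\det\Psi'=J(t)\det S_t,\qquad S_t=I-L_t+t^{-1}L_t^{1/2}\A^*\A L_t^{1/2}.
\end{equation}
Finally, differentiating along rotations of $U$ and $V$ gives
\begin{equation}\label{trace}
\tr L_t=t\sum_{i<j}\Big(\frac{x_i-x_j}{y_i^t-y_j^t}+\frac{x_i+x_j}{y_i^t+y_j^t}\Big)+t\sum_i\frac{\partial x_i}{\partial y_i^t}.
\end{equation}
Each fraction lies in $[0,(t-\gamma)^{-1}]$. The $i$th term of the last sum vanishes if $x_i=0$, because $x_i$ is then at its minimum.

\section{Properties of stationary points under Gaussian measurements}\label{sec:stat}

By \eqref{cond} we can fix numbers $t_0>t_1>\gamma$ such that
\begin{equation}\label{t0}
4Kt_0/\gamma<\alpha(1-t_0).
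\end{equation}

\subsection{A priori bounds}

We use Gordon's inequality \cite{Gordon} in the following form. Let $\mathcal T\subset\M$ be a deterministic set in a ball of radius $C$, and let $w(\mathcal T)=\sqrt n\,\E\sup_{W\in\mathcal T}\scal{G,W}$. For each $\ep>0$, w.o.p.
\begin{equation}\label{gordon}
\|\A W\|\ge\|W\|-w(\mathcal T)/\sqrt m-\ep\qquad\text{for all }W\in\mathcal T.
\end{equation}
The same holds if one row of $\A$ is deleted. We also use the standard facts that $\E\|G\|_\op\le2$ and that, w.o.p., $\|b\|\le C$ and $\|\A W\|\le C\|W\|_*$ for all $W$.

\begin{lemma}\label{apriori}
W.o.p.\ we have
\begin{equation}\label{coercive}
\gamma\scal{X,D}+\|\A X\|^2\ge c\|X\|_*^2\quad\text{on }\Gamma,
\end{equation}
the map $\Psi$ has Brouwer degree one on large balls in each coordinate $T_{t'}$, $t'>\gamma$, and every stationary point satisfies
\begin{equation}\label{bounds}
\|X\|_*+\|D\|_\op\le C,\qquad c\le t,\tau\le C.
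\end{equation}
\end{lemma}

\begin{proof}
The set $\mathcal T=\{\|W\|=1,\ \|W\|_*^2\le(1+\ep)K\}$ has $w(\mathcal T)^2\le4(1+\ep)Kn$. Since $\alpha>4K$, \eqref{gordon} gives $\|\A W\|\ge c$ on $\mathcal T$ for small $\ep$. If $X/\|X\|\notin\mathcal T$, then $\scal{X,D}\ge\ep\|X\|^2$ by \eqref{conseq}. In either case the left side of \eqref{coercive} is at least $c\|X\|^2$, hence at least $c\scal{X,Z}$. Now \eqref{conseq} gives \eqref{coercive}.

It follows that $\scal{\Psi,X}$ and $\scal{T_{t'},X}$ are both at least $c\|X\|_*^2-C\|X\|_*$. At the zeros of $r\Psi+(1-r)T_{t'}$, $0\le r\le1$, we thus have $\|X\|_*\le C$, and then $D$ is bounded too. This proves the claim on the degree.

At a stationary point, $u=b-\A X$ satisfies $\|u\|\le C$ and $\gamma\|D\|_\op=\|\A^*u\|_\op\le C\|u\|$. Since $\|h\|\ge\nu$, it remains to show that $\|u\|\ge c$. If $\|u\|\le\delta$, then by \eqref{conseq} $X$ is within $C\delta$ in nuclear norm of a bounded part of $R_K$. Factoring its elements into two $n\times K$ matrices, we see that this part has a $\delta$-net with $(C/\delta)^{2nK}$ points. A fixed $X'$ satisfies $\|b-\A X'\|\le C\delta$ with probability at most $(C'\delta)^m$, because $\nu>0$. A union bound with small $\delta$ finishes the proof.
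\end{proof}

From now on $\B$ is an $(m-1)\times N$ matrix with independent $\mathcal N(0,1/m)$ entries.

\begin{lemma}\label{positive}
Fix $0<t<1$. Let $M$ be an $N\times N$ matrix with $\|M\|_\op\le C$ and $\tr M^*M\le(1-t-c)m$. Then w.o.p.
\[
I-M^*M+t^{-1}M^*\B^*\B M\succeq c'I .
\]
\end{lemma}

\begin{proof}
Apply \eqref{gordon} to the image of the unit sphere under $M$, whose width is at most $(\tr M^*M)^{1/2}$. With $a^2=1-t-c/2$ we get, for all unit vectors $v$,
\[
\|\B Mv\|^2\ge(\|Mv\|-a)_+^2\ge t\|Mv\|^2-ta^2/(1-t).
\]
So $c'=1-a^2/(1-t)$ will do.
\end{proof}

\subsection{Counting stationary points}

A \emph{candidate} is a pair consisting of a smooth point of $\Gamma$ and a number $t$, such that \eqref{bounds} holds. To it we attach $h,\tau,\eta$ as in \eqref{params}, and
\[
Y=T_t/t,\qquad \hat H=\frac{X_0-X}{\|h\|},\qquad\Delta=\scal{Y-X_0,X-X_0}-(1-t)\|h\|^2 .
\]
For a stationary point this $Y$ agrees with \eqref{params}. Let $s$ be $t\tau$ rounded up to an integer power of $1+1/N$, so that $s$ takes $O(N)$ values. Let $\varphi_s$ be the density of $sG$, and put $\psi(t)=t-1-\log t$.

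\begin{lemma}\label{KR}
Almost surely, all stationary points obeying \eqref{bounds} are smooth. Let $\mathcal E$ be a Borel property of a candidate and of $\A^*\A$. The expected number of these stationary points that have property $\mathcal E$ is at most
\begin{equation}\label{count}
n^C\iint e^{-m\psi(t)-cn\Delta^2}\varphi_s(T_t-tX_0)\,\E'\big[|\det\Psi'|\,1_{\mathcal E}\big]\,d\omega\,dt .
\end{equation}
The integral is over candidates, and under $\E'$ the operator $\A^*\A$ is replaced by
\begin{equation}\label{condlaw}
ww^*+\Sigma^{1/2}\B^*\B\Sigma^{1/2},\qquad w=\frac{\gamma D}{t\|h\|},\quad\Sigma=I-\hat H\hat H^*,
\end{equation}
where $w$ and $\hat H$ are regarded as vectors in $\mathbb R^N$.
\end{lemma}

\begin{proof}
Let $\tilde\A=[\A,\xi]$ and $u=\tilde\A h=b-\A X$, so that $\Psi=\gamma D-\A^*u$. Where $u\ne0$, the derivative of $\Psi$ in $\tilde\A$ is onto: we may add $uW^*$ to $\A$, for any $W\in\mathbb R^N$, and adjust $\xi$ to keep $u$ fixed. Locally, the equation $\Psi=0$ therefore expresses $N$ entries of $\tilde\A$ as a smooth function of $(X,D)$ and the other entries. This function is Lipschitz in $T_3$. Applying the area formula to it and integrating over the other entries gives the Kac--Rice formula. That is, the expected count is the integral, against $d\omega$, of the density of $\Psi$ at zero times the conditional expectation of $|\det\Psi'|1_{\mathcal E}$. In particular, a null set of $\Gamma$ almost surely contains no such stationary point.

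Fix a point of $\Gamma$ and condition also on $u$. Since $mt^2$ is $\chi^2_m$-distributed, the density of $t$ is at most $C\sqrt m\,t^{m-1}e^{-m(t^2-1)/2}$. Given $u$, the vector $\tilde\A^*u$ equals $t^2h$ plus a centred Gaussian vector in $h^\perp$ with variance $t^2\tau^2/n$ in each direction. Let $v$ be the point of $t^2h+h^\perp$ whose $\M$-component is $\gamma D$. The density of $\A^*u$ at $\gamma D$ is
\[
\frac{\|h\|}{\nu}\Big(\frac{n}{2\pi t^2\tau^2}\Big)^{N/2}\exp\Big(-\frac{n\|v-t^2h\|^2}{2t^2\tau^2}\Big).
\]
A direct computation gives
\[
v-th=(T_t-tX_0,\ t\Delta/\nu),\qquad\|v-t^2h\|^2=\|v-th\|^2-t^2(t-1)^2\|h\|^2 .
\]
The last term contributes the factor $e^{m(t-1)^2/2}$, which combines with the density of $t$ into $e^{-m\psi(t)}$. Also $\varphi_{t\tau}\le e\,\varphi_s$. This proves \eqref{count}.

Given $u$ and $\tilde\A^*u=v$, we have $\tilde\A=uv^*/\|u\|^2+P_{u^\perp}\tilde\A P_{h^\perp}$, where $P$ denotes orthogonal projection. The second term keeps its Gaussian law, which yields \eqref{condlaw}.
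\end{proof}

\subsection{Regularity of the spectrum}

A stationary point may have many small singular values, and their contribution to \eqref{trace} has to be controlled. The next lemma does this by using the repulsion between singular values. Let $\qc$ be the quarter circle law, with density $\pi^{-1}\sqrt{4-r^2}$ on $[0,2]$. Its potential $\U(y)=\int\log|y^2-r^2|\,d\qc(r)$ is continuous, with $\U'(y)=y$ on $[0,2]$ and $\U'(y)=y-\sqrt{y^2-4}$ for $y\ge2$. In particular
\begin{equation}\label{pot}
y\,\U'(y)\le4\quad(y\ge0),\qquad\int\frac{4}{4-r^2}\,d\qc(r)=2 .
\end{equation}
Below, $o_\kappa(1)$ denotes a quantity that tends to zero uniformly when first $n\to\infty$ and then $\kappa\to0$, and similarly for $o_\delta(1)$.

\begin{lemma}\label{gas}
For every $C_0\ge1$ there are a constant $C_1$ and a sequence $\delta_n\to0$ with the following property. Let $\ep>0$ and let $\kappa>0$ be sufficiently small. For large $n$, with probability at least $1-e^{-C_0n}$, the vector $y=\sigma(G)$ satisfies:
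\begin{enumerate}
\item[(R1)] its empirical measure is within $\delta_n$ of $\qc$ in the Wasserstein distance $W_2$, and $\sum(y_i-2)_+^2\le C_1$;
\item[(R2)] for every $\ell\in[0,C_0]$ with $\sum(y_i-\ell)_+\le C_0$,
\[
\sum_{i<j,\ y_j>2-\kappa}\frac{(y_i-\ell)_+-(y_j-\ell)_+}{y_i-y_j}\le\ep n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Wasserstein distance is an $n^{-1/2}$-Lipschitz function of $G$, and its mean tends to zero by the Marchenko--Pastur theorem. The function $\|(y-2)_+\|$ is $1$-Lipschitz. Its median is bounded, since $y_1\le2+Cn^{-1/2}$ with probability at least one half. So (R1) follows from Gaussian concentration. Under (R1), at most $\kappa^{3/2}n$ indices have $y_j>2-\kappa$, and a bound on $\sum(y_i-\ell)_+$ forces $\ell\ge2-o(1)$.

Each term in (R2) is non-increasing in $\ell$. We may therefore round $\ell$ down to a multiple of $1/n$, and assume only that $\sum(y_i-\ell)_+\le C_0+1$. Fix a large number $R$ and set $\chi_i=\min\{(y_i-\ell)_+,\kappa^{5/4}\}$. The density $\pi$ of $y$ is proportional to $\prod_{i<j}(y_i^2-y_j^2)e^{-n\|y\|^2/2}$. The map $y\mapsto y+R\chi$ preserves order, is injective and has Jacobian at least one. Hence $\E[\pi(y+R\chi)/\pi(y)]\le1$. By Markov's inequality, outside an event of probability $e^{-2C_0n}$,
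\begin{multline}\label{dilate}
\sum_{i<j}\Big[\log\Big(1+R\frac{\chi_i-\chi_j}{y_i-y_j}\Big)+\log\Big(1+R\frac{\chi_i+\chi_j}{y_i+y_j}\Big)\Big]\\
\le n\Big(R\sum\chi_iy_i+\tfrac12R^2\|\chi\|^2+2C_0\Big).
\end{multline}
Assume this for all $O(n)$ values of $\ell$, and assume (R1). Then $\|\chi\|^2\le C\kappa^{5/4}$ and $\sum\chi_i(y_i-2)_+\le C\kappa^{5/8}$. So the right side of \eqref{dilate} is at most $n(2R\sum\chi_i+2C_0+o_\kappa(1))$.

Consider on the left the pairs with $y_j\le2-\kappa$. There $\chi_j=0$ and both fractions are at most $2\kappa^{1/4}$, so these pairs contribute
\[
(1-o_\kappa(1))\,R\sum_{i:\,\chi_i>0}\chi_i\sum_{y_j\le2-\kappa}\frac{2y_i}{y_i^2-y_j^2}.
\]
If $y_i\le2+\kappa^{1/2}$, the inner sum is at least $n(2-o_\kappa(1))$ by \eqref{pot}. The other indices $i$ have $\sum\chi_i\le C\kappa^{1/8}$. These pairs thus contribute at least $n(2R\sum\chi_i-o_\kappa(1))$, and the remaining pairs at most $(2C_0+1)n$.

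All terms on the left of \eqref{dilate} are non-negative, and $\log(1+Rq)\ge q\log(1+R)$ for $0\le q\le1$. For large $R$ we conclude that
\[
\sum_{i<j,\ y_j>2-\kappa}\frac{\chi_i-\chi_j}{y_i-y_j}\le\frac{(2C_0+1)n}{\log(1+R)}\le\frac{\ep n}2 .
\]
These terms differ from those in (R2) only if $y_i-\ell>\kappa^{5/4}$. There are at most $C\kappa^{-5/4}$ such $i$, and they add at most $C\kappa^{1/4}n$.
\end{proof}

Call a candidate \emph{regular} if $\sigma(T_3/s)$ satisfies (R1) and (R2).

\begin{proposition}\label{regular}
For a suitable choice of $C_0,\ep,\kappa$, w.o.p.\ all stationary points are regular, and for large $n$ every regular candidate satisfies
\begin{equation}\label{trbound}
\tr L_{t_1}\le(1-t_1-c)m .
\end{equation}
\end{proposition}

\begin{proof}
Let $L=L_3$, so that $0\preceq L\preceq\frac32I$ and $|I-L|+L/3\preceq I$. Expanding in principal minors in an eigenbasis of $L$ shows that
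\[
|\det S_3|\le\det\big(|I-L|+\tfrac13L^{1/2}\A^*\A L^{1/2}\big).
\]
For $M\succeq0$ and a random vector $a$ one has $\E\det(M+aa^*)\le\det(M+\E aa^*)$. Applying this to each row of $\B$ gives $\E'|\det\Psi'|\le1+\|w\|^2\le Cn$.

Next, $T_t-tX_0-T_3$ has bounded nuclear norm and $T_3$ has bounded operator norm. Hence $\varphi_s(T_t-tX_0)\le e^{Cn}\varphi_s(T_3)$. Summing \eqref{count} over the values of $s$, we find that the expected number of irregular stationary points obeying \eqref{bounds} is at most $e^{(C-C_0)n}$. This proves the first claim for large $C_0$.

For \eqref{trbound}, divide all singular values by $s$, which leaves \eqref{trace} unchanged. Put $y=y^3$ and $\ell=\gamma z_K$. By Lemma \ref{structure},
\begin{equation}\label{soft}
(3-\gamma)x_i=(y_i-\ell)_+\qquad(i\ge K).
\end{equation}
So (R2) applies to $\ell$ if $C_0$ is large, and $\ell\ge2-o(1)$. If $x_i>0$, then $y_i\ge y_i^{t_1}\ge\gamma z_i\ge\ell$. In particular, $y_j\le2-\kappa$ implies $x_j=0$ and $y_j^{t_1}=y_j$. By \eqref{pot}, the pairs in \eqref{trace} with such a $j$ contribute
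\[
\sum_{x_i>0}\frac{t_1x_i}{y_i^{t_1}}\sum_{y_j\le2-\kappa}\frac{2(y_i^{t_1})^2}{(y_i^{t_1})^2-y_j^2}\le\sum_i\frac{t_1p_i}{\gamma}\,(4+o(1))n\le\Big(\frac{4Kt_1}\gamma+o(1)\Big)n .
\]

All other non-zero terms involve only the at most $\kappa^{3/2}n$ indices with $y_j>2-\kappa$. The terms with a plus sign add up to at most $C\|X\|_*\kappa^{3/2}n$. The diagonal terms and the difference quotients with $i<K$ give at most $C\kappa^{3/2}n$. Finally, $y_i^{t_1}-y_j^{t_1}\ge c(y_i-y_j)$, so by \eqref{soft} and (R2) the remaining difference quotients give at most $C\ep n$. For small $\ep$ and $\kappa$, \eqref{trbound} now follows from \eqref{t0}.
\end{proof}

\subsection{The determinant}

\begin{proposition}\label{det}
For large $n$, every regular candidate satisfies
\[
\big(\E'(\det\Psi')^2\big)^{1/2}\le n^C\min_{t'\ge t_1}J(t')e^{m\psi(t')} .
\]
\end{proposition}

\begin{proof}
Let $L=L_{t_1}$, and let $\B_0$ be $\B$ with one more independent row. Put $M=t_1^{-1/2}\B_0L^{1/2}$ and $S^0=I-L+M^*M$. By \eqref{trbound} and Lemma \ref{positive}, $S^0\succeq c_0I$ w.o.p. We first compare the second moment with $\E\det S^0$.

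Let $\phi(x)=\log|x|$ for $|x|\ge c_0$, and $\phi(x)=\log c_0+(x^2-c_0^2)/(2c_0^2)$ otherwise. Then $\phi$ is $C^1$ and $\phi(x)\ge\log|x|$. The gradient of $\Theta=\tr\phi(S^0)$ with respect to $M$ is $2M\phi'(S^0)$. It has rank at most $m$. Its operator norm is bounded, because $M^*M\preceq S^0+CI$ and $\phi'(x)^2(|x|+C)$ is bounded. So $\Theta$ is a $C$-Lipschitz function of the standard Gaussian matrix $\sqrt m\,\B_0$, and $\E e^{4\Theta}\le Ce^{4\E\Theta}$. Consequently
\[
\E\det S^0\ge\E e^\Theta-2\E\big[e^\Theta1_{S^0\not\succeq c_0I}\big]\ge\tfrac12e^{\E\Theta}.
\]
Under \eqref{condlaw}, $S_{t_1}-S^0$ has rank at most four. By interlacing,
\[
|\det S_{t_1}|\le e^{\tr\phi(S_{t_1})}\le(2+\|S_{t_1}\|_\op+\|S^0\|_\op)^Ce^\Theta .
\]
Each fixed moment of these norms is polynomial in $n$. By Cauchy--Schwarz and \eqref{S}, it therefore suffices to bound $J(t_1)\E\det S^0$.

A principal minor of $\B_0^*\B_0$ of size $j$ has mean $m(m-1)\cdots(m-j+1)/m^j$. Expanding in an eigenbasis of $L$ and using \eqref{J}, we obtain
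\begin{equation}\label{contour}
J(t_1)\E\det S^0=\frac{m!}{m^m}\,\frac1{2\pi i}\oint J(\zeta)e^{m\zeta}\zeta^{-m-1}d\zeta .
\end{equation}
Let $\Omega=\log J+m\psi$. By \eqref{J},
\[
t'\,\Omega'(t')=\tr L_{t'}-m(1-t'),\qquad t'^2\,\Omega''(t')=m-\tr L_{t'}^2 .
\]
Since $\Omega'(t_1)<0$ and $\Omega'>0$ on $(1,\infty)$, the minimum of $\Omega$ on $[t_1,\infty)$ is attained at an interior point $\bar t$. The eigenvalues $\lambda_k$ of $L_{\bar t}$ then satisfy $\sum\lambda_k=m(1-\bar t)$ and $\sum\lambda_k^2\le m$. For $\zeta=\bar te^{i\vartheta}$ this gives
\[
\frac{|J(\zeta)|}{J(\bar t)}=\prod_k\big(1+2(\lambda_k^2-\lambda_k)(1-\cos\vartheta)\big)^{1/2}\le e^{m\bar t(1-\cos\vartheta)} .
\]
On this circle $|J(\zeta)e^{m\zeta}|$ is thus largest at $\zeta=\bar t$. By Stirling's formula, \eqref{contour} is at most $3\sqrt m\,e^{\Omega(\bar t)}$.
\end{proof}

\section{From recovery to denoising}\label{sec:den}

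If $t\ge t_1$, we may take $t'=t$ in Proposition \ref{det}. The factor $e^{-m\psi(t)}$ in \eqref{count} then cancels, and a Gaussian integral in the coordinate $T_t$ remains. For $t\le\gamma$ the map $T_t$ need not be injective, and a different argument is required.

\begin{proposition}\label{exclude}
W.o.p.\ no stationary point has $t<t_1$.
\end{proposition}

\begin{proof}
Fix $t<t_1$ and $s$, and use Proposition \ref{det} with $t'=t_0$. It suffices to show, uniformly in $t$ and $s$, that
\begin{equation}\label{goal}
e^{m(\psi(t_0)-\psi(t))}\int\varphi_s(T_t-tX_0)\,dT_{t_0}\le e^{-cn},
\end{equation}
where the integral is over the regular candidates with these values of $t$ and $s$. Write $y=y^{t_0}$ and $\V(y)=\prod_{i<j}|y_i^2-y_j^2|$. By Weyl's integration formula, $dT_{t_0}=c_n\V(y)\,dy\,dU\,dV$, with Haar measure in $U$ and $V$. Fix a large integer $k$ and set
\[
\tilde y=(y_1^t,\dots,y_k^t,y_{k+1},\dots,y_n),\qquad\lambda=\frac{4t_0}\gamma\log\frac{t_0}t .
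\]
We shall compare the integrand with the function
\[
\pi(y')=\V(y')\,\varphi_s(U\Lambda_{y'}V^*-tX_0)
\]
near $y'=\tilde y$.

\emph{The Gaussian factor.} Let $X'$ be $X$ with its $k$ largest singular values set to zero, so that $\|X'\|\le Ck^{-1/2}$. Then
\[
U\Lambda_{\tilde y}V^*-tX_0=(T_t-tX_0)+(t_0-t)X',\qquad T_t-tX_0=\gamma D+t(X-X_0).
\]
The added term raises the squared norm by at most $2(t_0-t)\gamma\scal{D,X'}+Ck^{-1/2}$. For $i>k$, (R1) gives $\gamma z_i\le y_i^3\le s(2+Ck^{-1/2})$. Hence
\[
\gamma\scal{D,X'}\le\gamma\sum_{i>k}p_iz_i^2\le\frac{4s^2}\gamma\sum_{i>k}p_i+Ck^{-1/2}.
\]
Since $t_0-t\le t_0\log(t_0/t)$, we obtain
\begin{equation}\label{step1}
\varphi_s(T_t-tX_0)\le\varphi_s(U\Lambda_{\tilde y}V^*-tX_0)\exp\Big(n\lambda\sum_{i>k}p_i+Cnk^{-1/2}\Big).
\end{equation}

\emph{The Vandermonde factor.} Let $a$ be uniformly distributed on $[0,\delta]^k\times\{0\}^{n-k}$. We claim that
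\begin{equation}\label{step2}
\log\V(y)-\E_a\log\V(\tilde y+a)\le n\sum_{i\le k}\big(\U(y_i/s)-\U(y_i^t/s)\big)+n\,o_\delta(1).
\end{equation}
The pairs with $k<i<j$ cancel. The pairs with $i<j\le k$ contribute at most a constant depending on $k$ and $\delta$. For the pairs with $i\le k<j$, note that the empirical measure of $y/s$ has bounded support and tends to $\qc$, by (R1) and $\|y-y^3\|\le C$. In $\V(y)$ we bound the logarithm from above by truncating its singularity. In $\V(\tilde y+a)$ the average over $a$ makes the kernel continuous. Since $\U$ is continuous, \eqref{step2} follows.

For $t'\le t_0$ we have
\[
\frac{d\log y_i^{t'}}{d\log t'}=\frac{t'p_i}{t'p_i+\gamma(1-p_i)}\le\frac{t_0p_i}{\gamma}.
\]
By \eqref{pot}, the $i$th term of the sum in \eqref{step2} is therefore at most $4\log(y_i^{t_0}/y_i^t)\le\lambda p_i$.

\emph{Integration.} The shift by $a$ changes the logarithm of the Gaussian factor by at most $Ck\delta n$. Combining \eqref{step1}, \eqref{step2}, $\sum p_i\le K$ and Jensen's inequality, we get
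\[
\V(y)\varphi_s(T_t-tX_0)\le e^{n(K\lambda+Ck^{-1/2}+o_\delta(1))}\,\delta^{-k}\int_{[0,\infty)^k}\pi(y',y_{k+1},\dots,y_n)\,dy' .
\]
Integrate this against $c_n\,dy\,dU\,dV$. The variables $y_1,\dots,y_k$ no longer occur on the right and give a factor $C^k$. The remaining integral is at most $n^k\int\varphi_s=n^k$. Indeed, each ordered vector arises from at most $n^k$ vectors $(y',y_{k+1},\dots,y_n)$, and Haar measure is invariant under permutations of the columns.

Finally, $\psi(t_0)-\psi(t)\le-(1-t_0)\log(t_0/t)$. The logarithm of the left side of \eqref{goal}, divided by $n$, is thus at most
\[
-\Big(\alpha(1-t_0)-\frac{4Kt_0}\gamma\Big)\log\frac{t_0}{t_1}+Ck^{-1/2}+o_\delta(1).
\]
By \eqref{t0}, this is negative if we first choose $k$ large and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
A stationary point exists because $\Psi$ has degree one. By Lemma \ref{apriori} and Propositions \ref{regular} and \ref{exclude}, w.o.p.\ every stationary point is a regular candidate with $t\ge t_1$. This gives (a).

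Apply Cauchy--Schwarz in \eqref{count}, and then Proposition \ref{det} with $t'=t$. The expected number of regular stationary points with $t\ge t_1$ and property $\mathcal E$ is at most
\begin{equation}\label{fine}
n^C\sum_s\iint e^{-cn\Delta^2}\,\mathbb P'(\mathcal E)^{1/2}\,\varphi_s(T_t-tX_0)\,dT_t\,dt,
\end{equation}
where each integral is over such candidates with the given $s$. For fixed $t$ and $s$, the measure $\varphi_s(T_t-tX_0)\,dT_t$ gives $Y$ the law of $X_0+(s/t)G$. On the domain of integration $|s/t-\tau|\le C/N$, so replacing $\tau$ by $s/t$ changes the expectation in (b) by $o(1)$. By Gaussian concentration, the set where (b) fails has measure at most $e^{-cn}$. Where (c) fails we have $|\Delta|\ge\ep/2$, and the factor $e^{-cn\Delta^2}$ is exponentially small. Markov's inequality completes the proof.
\end{proof}

\section{The fixed rank case}\label{sec:fixed}

Let $F=\iota_{R_K}$. Then $\G^*(Z)=\frac12\sum_{i\le K}z_i^2$. If $z_K>0$, the weights in Lemma \ref{structure} therefore satisfy $\sum p_i=K$, and $p_i=1$ whenever $z_i>z_K$. Since $\sigma(Y)=\eta z+(1-\eta)x$, the matrix $X=\PP_\eta(Y)$ is given, with $\ell=\eta z_K$, by
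\begin{equation}\label{prox}
x_i=\min\Big\{\sigma_i(Y),\frac{(\sigma_i(Y)-\ell)_+}{1-\eta}\Big\},\qquad p_i=\min\Big\{1,\frac{\eta x_i}{\ell}\Big\},\qquad\sum_ip_i=K .
\end{equation}
In particular,
\begin{equation}\label{tight}
\rank X\le K\iff\eta\,\sigma_K(Y)\ge\sigma_{K+1}(Y),
\end{equation}
and in that case $X$ is the rank $K$ truncation of $Y$.

\subsection{Two scalar equations}\label{sec:eq}

For $\tau>0$, $0<\eta<1$ and $i\le K$ define
\[
\begin{gathered}
g_i=\min\{1,\tau/\theta_i\},\qquad\bar y_i=\tau(g_i+1/g_i),\\
\bar x_i=\min\Big\{\bar y_i,\frac{\bar y_i-2\tau}{1-\eta}\Big\},\qquad\bar p_i=\min\Big\{1,\frac{\eta\bar x_i}{2\tau}\Big\},\\
e_i=(\theta_i-\bar x_i)^2+2\tau g_i\bar x_i,\qquad q_i=\frac{2g_i\bar x_i}\tau+\frac{4(1-\bar p_i)}\eta .
\end{gathered}
\]
We use the following limits in probability for $X_0+\tau G$, from \cite{BGN}. Its $j$th singular value tends to $\bar y_j$ for $j\le K$, and to $2\tau$ for each fixed $j>K$. If $\theta_j>\tau$, its singular vectors $u_j,v_j$ satisfy
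\[
\sum_{i:\,\theta_i=\theta}\scal{E_i,u_jv_j^*}\to(1-g_j^2)\,1_{\theta=\theta_j}\qquad\text{for each }\theta .
\]
These limits persist if $\tau$ is replaced by $\tau_n\to\tau$, since this is a vanishing perturbation in operator norm.

We apply Theorem \ref{transfer} to suitable multiples of the countably many functions
\[
\sigma_j(Y),\qquad\scal{Y,X_0},\qquad\scal{\PP_\eta(Y+rX_0),E_i}\quad(r=0,1,\tfrac12,\tfrac13,\dots).
\]
Call a sequence of candidates, with $n\to\infty$, \emph{typical} if (a) holds, $(\tau,\eta)$ converges, and the errors in (c) and in (b) for each of these functions tend to zero. Suppose a property holds eventually along every typical sequence of regular candidates. By a diagonal argument, for large $n$ it is then implied by regularity and (a)--(c) with one fixed $\ep$ and finitely many functions. So w.o.p.\ it holds at all stationary points.

\begin{proposition}\label{limits}
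The limit $(\tau,\eta)$ of a typical sequence satisfies
\begin{equation}\label{SE}
\alpha\tau^2-\sum_{i\le K}e_i=\nu^2,\qquad\alpha(1-\gamma/\eta)=\sum_{i\le K}q_i .
\end{equation}
Moreover $\sigma_K(Y)\to\bar y_K$, $\sigma_{K+1}(Y)\to2\tau$ and $\scal{X,E_i}\to\bar x_i(1-g_i^2)$.
\end{proposition}

\begin{proof}
By concentration, the expectations in (b) have the same limits as the random variables themselves. So each $\sigma_j(Y)$ has the limit quoted above. Since $\sum p_j=K$, \eqref{prox} forces $\liminf\ell\ge2\tau$. If $\ell$ has a limit greater than $2\tau$ along a subsequence, then $X$ eventually has rank $K$ there, and $\eta\bar y_K>2\tau$. In all cases $x_i\to\bar x_i$ and $p_i\to\bar p_i$ for $i\le K$.

Let $X'$ be the part of $X$ beyond its $K$ largest singular values. By \eqref{prox},
\[
\|X'\|_\op\to0,\qquad\|X'\|_*\to\frac{2\tau}\eta\sum_{i\le K}(1-\bar p_i),\qquad\scal{Y,X'}-2\tau\|X'\|_*\to0 .
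\]
In particular $\|X'\|\to0$. The same reasoning applies to $\PP_\eta(X_0+\tau G)$. By symmetry, the expectation of $\scal{\PP_\eta(X_0+\tau G),E_i}$ is the same for all $i$ with the same $\theta_i$. Also $\bar x_i=0$ when $\theta_i\le\tau$. The limits for the singular vectors and (b) thus give $\scal{X,E_i}\to\bar x_i(1-g_i^2)$.

Together with $\scal{Y-X_0,X_0}\to0$, this yields
\[
\|X-X_0\|^2\to\sum e_i,\qquad\scal{Y-X_0,X-X_0}\to\tau^2\sum q_i .
\]
The definition of $\tau$ and (c) now give \eqref{SE}.
\end{proof}

This proof used only (a)--(c). If $\nu^2\ge\alpha\theta_1^2$, then $\tau\ge\theta_1$, and the second equation in \eqref{SE} reads $\eta=\gamma+4K/\alpha$. This is compatible with (a) only under \eqref{cond}. Hence the upper limit for $\gamma$ in Theorem \ref{transfer} is sharp.

\subsection{The threshold}

\begin{lemma}\label{scalar}
The root $g_*$ exists and is unique; put $\tau_*=\theta_Kg_*$. For each $\tau>0$ the second equation in \eqref{SE} has a unique solution $\eta(\tau)\in(0,1)$. Let $\mathcal D(\tau)=\alpha\tau^2-\sum e_i$, evaluated at $\eta=\eta(\tau)$. Then:
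\begin{enumerate}
\item[(1)] $\eta(\tau)\bar y_K-2\tau$ has the same sign as $\tau_*-\tau$.
\item[(2)] If $\tau\le\tau_*$, then $\mathcal D(\tau)=(\alpha-2K)\tau^2-3\tau^4\sum\theta_i^{-2}$ and $\sum(2+6g_i^2)<\alpha$. In particular $\mathcal D(\tau_*)=\nu_*^2>0$.
\item[(3)] If $0<\rho\le\tau_*$ and $\tau>\rho$, then $\mathcal D(\tau)>\mathcal D(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $i$ \emph{unshrunk} if $\eta\bar y_i\ge2\tau$, that is, if $\bar x_i=\bar y_i$. Then $q_i=2+2g_i^2$ and $e_i=\tau^2(2+3g_i^2)$. Otherwise $\eta q_i=4-4\bar p_i(1-g_i)$. The second equation in \eqref{SE} reads $\Xi=\gamma\alpha$, where $\Xi=\alpha\eta-\sum\eta q_i$. The function $\Xi$ is continuous, non-increasing in $\tau$, and strictly increasing in $\eta$ because $\alpha>4K$. It is negative for small $\eta$, and its limit at $\eta=1$ is at least $\alpha-4K>\gamma\alpha$. So $\eta(\tau)$ is unique and non-decreasing.

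If $\tau\ge\theta_K$, then $\eta\bar y_K<2\tau$. If $g=\tau/\theta_K<1$, then at $\eta=2\tau/\bar y_K$ all indices are unshrunk, and
\[
\Xi=\frac{2g}{1+g^2}(\alpha-2K-2\varrho g^2)=\frac{2g}{1+g^2}(\alpha-2K+2\varrho)-4\varrho g .
\]
This is concave on $[0,1]$, vanishes at $0$, and is at least $\alpha-4K>\gamma\alpha$ at $1$. It therefore crosses $\gamma\alpha$ exactly once, at $g_*$. This proves (1) and the formula for $\mathcal D$ in (2).

For the rest, scale so that $\tau=1$, and put $a_i=(4-\eta q_i)/(1-\eta)$. The equation $\Xi=\gamma\alpha$ gives $\alpha>\sum q_i$. By \eqref{cond} it also gives $\alpha(1-\eta)>\sum(4-\eta q_i)$, that is, $\alpha>\sum a_i$. Thus
\begin{equation}\label{B}
\alpha>\sum_i(2+B_i),\qquad B_i=\tfrac12(a_i+q_i)-2 .
\end{equation}
We now drop the index $i$. For an unshrunk index $\eta\ge2g/(1+g^2)$, so that $a\ge4+4g(1+g)$ and $B\ge1+2g+3g^2\ge6g^2$. This completes (2).

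For (3), let $\delta=1-\rho^2$. At the parameter $\rho$ all indices are unshrunk. By \eqref{B} it suffices to show, for each index, that
\[
e-2\rho^2-3\rho^4/\theta^2\le\delta(2+B).
\]
If $\theta\le1$, then $e\le1$ and $B\ge0$, and this is clear. Otherwise let $r=\bar y-\bar x\in[0,2)$. Then $e=2+3g^2+r(r-4g)$, and the claim becomes
\begin{equation}\label{ineq}
6g^2-3g^2\delta+r(r-4g)/\delta\le B .
\end{equation}
For $r=0$ it follows from $B\ge6g^2$. For $r>0$ put $k=1-g$ and $v=2-r$. Then $(1-\eta)\bar x=k^2/g$ and $\eta\bar x=v=2\bar p$. Hence $q=2g\bar x+2r\bar x/v$ and $a=2vg\bar x/k$, which gives
\[
B=k^2+\frac{v^2g}k+\frac{rk^2}{gv}.
\]

Suppose that $r\le4g$, and let $\beta=r(4g-r)\in[0,4g^2]$. Since $\beta/\delta+3g^2\delta\ge2g\sqrt{3\beta}\ge\frac32\beta$, the left side of \eqref{ineq} is at most $\frac32(r-2g)^2$. If $r\le2g$, then $2g-r\le vg$, and $\frac32v^2g^2\le v^2g/k$. If $r>2g$, then $r-2g\le rk$, and $\frac32r^2k^2\le rk^2/(gv)$ because $\frac32rgv\le\frac34r^2(2-r)\le\frac89$.

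Suppose finally that $r>4g$, and let $j=v/(2-4g)\in(0,1)$. Both $\eta(\tau)$ and $\bar y$ are non-decreasing in $\tau$, so $\eta\bar y\ge2\rho$. Also $\eta<2/\bar y<2g$. Therefore
\[
r(1-2g)\le r(1-\eta)=2-\eta\bar y\le2\delta .
\]
Since $r-4g=(2-4g)(1-j)$, the left side of \eqref{ineq} is at most $6g^2+4(1-j)$. On the other hand $k^2-4g(1-2g)=(1-3g)^2\ge0$, so $B\ge2r/j=8g+4(1-j)/j$. This proves \eqref{ineq}.
\end{proof}

\subsection{On the uniqueness of the stationary point}

\begin{proof}[Proof of Theorem \ref{main}]
The limit of a typical sequence satisfies $\mathcal D(\tau)=\nu^2$. If $\nu>\nu_*$, Lemma \ref{scalar} gives $\tau>\tau_*$ and $\eta\bar y_K<2\tau$. By Proposition \ref{limits} and \eqref{tight}, eventually $\rank X>K$. This proves (ii).

Let $\nu<\nu_*$. By Lemma \ref{scalar}, all typical sequences have the same limit $(\tau,\eta)$, where $\tau<\tau_*$ is the root named in the theorem and $\eta\bar y_K>2\tau$. Eventually $X$ has rank $K$, and $\PP_\eta$ equals the rank $K$ truncation on a ball of fixed radius around $Y$. Proposition \ref{limits} gives the limits \eqref{risk} for all stationary points. We show next that $\det\Psi'>0$ at each of them.

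Consider a typical sequence of regular candidates. By \eqref{trace}, (R1) and \eqref{SE},
\begin{equation}\label{trlim}
\frac1n\tr L_t\to\sum_i\frac{\bar y_i}\tau\,\U'\Big(\frac{\bar y_i}\tau\Big)=\sum_i(2+2g_i^2)=\alpha(1-\lim t).
\end{equation}
In particular $\lim t>1-4K/\alpha>t_1$. Because of the gap between $\sigma_K(Y)$ and $\sigma_{K+1}(Y)$, the functions $r\mapsto\scal{X_0,\PP_\eta(Y+rX_0)}$ have uniformly bounded second derivatives near $0$. For $r=0$ and small $r=1/j$, they converge to
\[
\sum_i\big((1+r)\theta_i^2-(1+r)^{-3}\tau^4\theta_i^{-2}\big),
\]
by (b) and the limits for $(1+r)X_0+\tau G$. Hence their derivatives at $0$ converge, and $\scal{X_0,L_tX_0}\to\|X_0\|^2+3\tau^2\sum g_i^2$. Since $L_tX=X$, we obtain
\begin{equation}\label{long}
\scal{\hat H,L_t\hat H}=\frac{\scal{X_0,L_tX_0}-\|X_0\|^2+\|X-X_0\|^2}{\|h\|^2}\to\frac1\alpha\sum_i(2+6g_i^2)<1 ,
\end{equation}
where the inequality is Lemma \ref{scalar}(2).

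By \eqref{eig}, $\tr L_{t'}-m(1-t')$ is a convex function of $1/t'$. It is at most $-cm$ at $t'=t_1$, by \eqref{trbound}, and it is $o(n)$ at $t'=t$, by \eqref{trlim}. Also $\|L_{t'}-L_t\|_\op\le C|t'-t|$ for $t'\ge t_1$. We can thus fix $t'$ slightly below $\lim t$ so that $L=L_{t'}$ eventually satisfies
\begin{equation}\label{stable}
\tr L\le(1-t'-c)m,\qquad\scal{\hat H,L\hat H}\le1-c .
\end{equation}
So w.o.p.\ \eqref{stable} holds at all stationary points.

For a candidate with \eqref{stable}, put $Q=(I-L^{1/2}\hat H\hat H^*L^{1/2})^{-1/2}$ and $M=\Sigma^{1/2}L^{1/2}Q$. Then $\|M\|_\op\le C$ and $\tr M^*M\le\tr L+C$. Under \eqref{condlaw},
\[
QS_{t'}Q\succeq I-M^*M+M^*\B^*\B M/t' .
\]
By Lemma \ref{positive}, $\mathbb P'(S_{t'}\not\succ0)\le e^{-cn}$. Inserting this in \eqref{fine} and using \eqref{S}, we find that w.o.p.\ $\det\Psi'>0$ at every stationary point. Each zero of $\Psi$ is then isolated and has index one. Since the degree is one, there is exactly one zero.

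The function $\G$ is finite and homogeneous of degree two, so $\Q_2(\iota_{R_K})(X)=\scal{X,D}$ on $\Gamma$. By \eqref{coercive}, $\R$ is coercive, and so its only stationary point is its unique global minimizer. This point has rank $K$, and $\R(X)=\|\A X-b\|^2$ on $R_K$. It is therefore the unique solution of \eqref{best}.
\end{proof}

\section{Minimization}\label{sec:min}

For $F=\iota_{R_K}$ and $\rho>\max\{\gamma,\|\A\|_\op^2\}$, forward-backward splitting is the iteration
\[
X_{k+1}=\PP_{\gamma/\rho}\big(X_k-\rho^{-1}\A^*(\A X_k-b)\big).
\]
By \eqref{prox}, each step requires one singular value decomposition.

\begin{proposition}
Under the assumptions of Theorem \ref{main}, the following holds w.o.p. If $\nu<\nu_*$, then $X_k\to X_B$ for every starting point. If $\nu>\nu_*$, then for no starting point does $(X_k)$ have a cluster point in $R_K$.
\end{proposition}

\begin{proof}
The definition of $\PP_{\gamma/\rho}$ gives
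\[
\R(X_{k+1})\le\R(X_k)-(\rho-\|\A\|_\op^2)\|X_{k+1}-X_k\|^2 .
\]
Since $\R$ is coercive, the sequence is bounded and $X_{k+1}-X_k\to0$. The iteration map is continuous, so every cluster point is a fixed point, that is, a stationary point of $\R$. Now apply Theorem \ref{main}.
\end{proof}

We have not bounded the number of iterations. We also make no claim about the critical case $\nu=\nu_*$, about growing $K$, or about the number of stationary points when $\nu>\nu_*$. Whether weights $\gamma\ge1-4K/\alpha$ find $X_B$ at higher noise levels remains open.

\end{document}
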